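# How Many Observations Must a Sparse Laplacian Kernel Fit Retain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse kernel methods describe a fitted function by a few predictors and a few training observations. It has been unclear how few observations can be kept without losing accuracy, even when the regression function is itself a finite sum of kernels. We study this question for the variable weighted product Laplacian kernel. The regression function is a fixed sum of kernels with interior centers in $s\ge3$ useful predictors, whose conditional density is bounded above and below. If the number $k$ of retained observations diverges more slowly than every power of $n$, the best possible $L_2$ error is $n^{-3/(s+1)+o(1)}$. If $k=n^\kappa$ with $4/(3s+4)\le\kappa\le(s-2)/(4s-2)$, it is $k^{-2}(k/n)^{2/s}n^{o(1)}$. The lower bounds cover every choice of observations, coefficients and bounded variable weights. Consequently, data extraction has critical dimension five. A fixed number of observations gives root-$n$ accuracy exactly when $s\le4$, and a power of $n$ is needed when $s\ge6$. For $s\ge8$ the number needed is $n^{(s-4)/(4s-4)+o(1)}$. With sub-Gaussian errors, known bounds on the parameters and $\log p=o(n)$, an estimator based on exhaustive search selects the useful predictors consistently and attains these errors, down to $n^{-1/2}$.

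## 1 Introduction

A function learned in a reproducing kernel Hilbert space is usually stored as a sum of kernels centered at the training observations. Each prediction then involves all $n$ observations and all $p$ predictors. For large data sets it is natural to reduce both numbers. The first reduction is called data extraction, and the second is variable selection.

In the literature, Allen (2013) selected variables by penalizing weights placed inside the kernel, and Zhang, Liu and Wu (2016) extracted data by constraining the $L_1$ norm of the coefficients. Chen, Zhang, Kosorok and Liu (2017) combined the two ideas in double sparsity kernel (DOSK) learning. Their theory assumes that the underlying function is a sum of $m$ kernels in a fixed number $s$ of predictors, and it aims at a nearly parametric rate. The true centers are not observed, so they must be replaced by observations. Lemma 2 of Chen et al. (2017) states that replacing them by their nearest neighbors costs $O_P(\log n/n)$. However, nearest neighbor distances are of order $n^{-1/s}$. The cost of data extraction therefore remains to be determined.

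Several lines of work come close to this question. Schölkopf et al. (1999) compared algorithms that select centers from the data with algorithms that construct new centers. Rudi, Camoriano and Rosasco (2015) and Bach (2017) bounded the number of sampled centers needed for a whole smoothness class, and Shi et al. (2019) studied the sparsity produced by coefficient penalties. For tensor product dictionaries, Ki, Fang and Guntuboyina (2024) used a lattice of up to $n^s$ knots. Munch et al. (2024) used observed knots, under an absolute continuity condition that excludes finite sums of basis functions. Krieg and Ullrich (2021) and Dai and Prymak (2026) studied random points for functions of mixed smoothness when the whole sample is used. To our knowledge, none of these results gives the accuracy of the best $k$ observations out of $n$ for a sparse target.

In this paper, we find that accuracy, up to a factor $n^{o(1)}$, for the product Laplacian kernel used by Chen et al. (2017). We do so for slowly diverging $k$ and for a range of polynomially large $k$. We keep their sparse model, and assume interior centers and a conditional design density that is bounded above and below. A fixed number of observations gives root-$n$ accuracy if and only if $s\le4$. For $s\ge8$, the number needed is $n^{(s-4)/(4s-4)+o(1)}$, even when the truth is a single known kernel. For $s=6,7$ we show that a power of $n$ is needed, but we do not identify it.

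Some of our ideas have precedents elsewhere. Close pairs in a random design were exploited by Robins et al. (2008) for estimating functionals. Our lower bounds develop the expansion argument of Berinde et al. (2008). Our construction for large $k$ resembles the small even covers of Feige, Kim and Ofek (2006), and it uses a theorem of Frankston et al. (2021).

Section 2 formulates the problem and describes our procedures. Section 3 states the assumptions and theorems, and Section 4 discusses what remains open. The proofs are in the appendix.

## 2 Methodology

We define the best error under a data budget in Section 2.1. Section 2.2 gives an extraction algorithm, and Section 2.3 adds variable selection.

### 2.1 Kernel Learning with a Data Budget

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $X\in[0,1]^p$. After absorbing the bandwidth into the weights, the variable weighted Laplacian kernel is
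$$K_w(z,x)=\exp\Big(-\sum_{d=1}^p w_d|x_d-z_d|\Big),\qquad w\in[0,\bar w]^p,$$
where $\bar w$ is fixed. Let $\mathcal F_k$ consist of all functions
$$f=\sum_{i\in I}\alpha_iK_w(X_i,\cdot)+b,\qquad |I|\le k,\tag{1}$$
with arbitrary real $\alpha_i$ and $b$, and arbitrary $w\in[0,\bar w]^p$. Every DOSK fit with this kernel and at most $k$ nonzero coefficients belongs to $\mathcal F_k$. For the underlying function $f_0$, define
$$\sigma_{n,k}=\inf_{f\in\mathcal F_k}\|f-f_0\|_2,$$
where $\|\cdot\|_2$ is the $L_2$ norm under the distribution of $X$. No estimator of the form (1) has an error below $\sigma_{n,k}$.

### 2.2 Data Extraction by Close Pairs

Here we work with the $s$ useful coordinates only. For a signed measure $\mu$, write $K\mu=\int K_w(y,\cdot)\,d\mu(y)$. Given a center $z$, we seek a measure $\nu$ on a few observations for which $K(\delta_z-\nu)$ is small.

A *dipole* is a measure $\delta_y-\delta_{y'}$ in which $y$ and $y'$ differ in one coordinate. Its size is $|y-y'|$. A *quadrupole* is the difference between a dipole and its translate along another axis, and its size is the area spanned. Moving a short dipole sideways creates only a small quadrupole. Hence a dipole can be cancelled by two observations that are very close to each other, even if they are relatively far from $z$. Algorithm 1 does this repeatedly. Distances are in the maximum norm, and each search uses a fresh batch of observations.

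**Algorithm 1.** Fix a small $\eta>0$, and put $D=n^\eta$ and $v=D^4n^{-2/(s+1)}$.

1. Initialize $\mu=\delta_z$.
2. Put $\rho=n^{-1/(s+1)}$. For each atom $y$ of $\mu$, find an observation $X$ within $\rho$ of $y$. Write $\delta_y$ as $\delta_X$ plus $s$ dipoles of size at most $\rho$. All terms derived from $y$ are multiplied by its mass.
3. While $\rho>v$, treat each current dipole as follows. Write it as $\delta_{(a,u)}-\delta_{(a',u)}$, where $a,a'$ are values of coordinate $d$ and $u$ lists the other coordinates. Find observations $X,X'$ with
$$|X_d-a|,\ |X'_d-a'|,\ |X_{-d}-X'_{-d}|\le\rho/D,\qquad |X_{-d}-u|\le v/(D^2\rho).\tag{2}$$
Changing one coordinate at a time, rewrite the dipole as $\delta_X-\delta_{X'}$, plus $s-1$ quadrupoles of size at most $v$, plus $s+1$ dipoles of size at most $\rho/D$. When all current dipoles have been treated, replace $\rho$ by $\rho/D$.
4. Each remaining dipole or quadrupole is a product measure with one or two factors of the form $\pi_t=\delta_{a+t}-\delta_a$. Subtract from it the same product with each $\pi_t$ replaced by $\pi_t-D^{-1}\pi_{Dt}$. Let the new $\mu$ be the sum of these differences.
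5. Perform Steps 2–4 a total of $\lceil1/\eta\rceil$ times. Output the sum $\nu$ of the terms $\delta_X$ and $\delta_X-\delta_{X'}$ found along the way.

The number of searches is bounded in terms of $s$ and $\eta$. Each can be done in time $O(n\log n)$ by sorting.

### 2.3 An Estimator with Double Sparsity

Using the first $n_1=\lfloor n/2\rfloor$ observations, minimize
$$\frac1{n_1}\sum_{i=1}^{n_1}\Big\{Y_i-\sum_{j=1}^l\gamma_jK_w(z_j,X_i)-b\Big\}^2+\lambda(\|w\|_0+l).\tag{3}$$
The minimum is over $l\le\bar m$, $z_j\in[0,1]^p$, $|\gamma_j|,|b|\le B$, and $w\in[0,\bar w]^p$ with at most $\bar s$ nonzero entries. Call the resulting function $\tilde f$ and its weight vector $\hat w$.

Next, consider the functions (1) with weights $\hat w$ and at most $k$ centers from the second half of the sample. Let $\hat f$ be one that is closest to $\tilde f$ in the Lebesgue $L_2$ norm. Both steps are defined by exhaustive search.

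## 3 Statistical Learning Theory

In this section, we first determine $\sigma_{n,k}$ and then turn to estimation. The set $S$ of useful predictors has a fixed size $s\ge3$, while $p$ may grow with $n$. For $s\le2$, nearest neighbors already give root-$n$ accuracy.

**Assumption 1:** The conditional density of $X_S$, given the other predictors, lies between two fixed positive constants on $[0,1]^s$.

The lower bound prevents a noise predictor from standing in for a useful one. The upper bound prevents the observations from concentrating near the true centers.

**Assumption 2:** $f_0=\sum_{j=1}^m\gamma_jK_{w^*}(z_j,\cdot)+b_0$, where $m\ge1$, all $\gamma_j\ne0$, and $w^*\in[0,\bar w]^p$ has support $S$. The centers, restricted to $S$, are distinct points of $(0,1)^s$. As a function of $x_S$, $f_0$ does not depend on $n$.

This is the sparse representation assumed by Chen et al. (2017), with interior centers. Our first theorem concerns small budgets.

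**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\epsilon>0$. Each of the following holds with probability tending to one.*

*(a) For any given sequence $1\le k\le n$,*
$$\sigma_{n,k}\ge k^{-7/2}\,n^{-3k/\{(s+1)k+s-1\}-\epsilon}.$$

*(b) For an integer $k_0$ depending only on $s$ and $\epsilon$, we have $\sigma_{n,mk_0}\le n^{-3/(s+1)+\epsilon}$. Algorithm 1, applied to each center, attains this bound.*

*In particular, if $k\to\infty$ and $k=n^{o(1)}$, then $\sigma_{n,k}=n^{-3/(s+1)+o_P(1)}$.*

By part (a), no fixed number of observations achieves the error $O_P(\log n/n)$ stated in Lemma 2 of Chen et al. (2017). For $s\ge5$, no fixed number achieves even $O_P(\log n/\sqrt n)$. The next theorem shows how the error falls when the budget grows polynomially.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $s\ge4$. Let $k=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$, let $\epsilon>0$, and put*
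$$e_1=2\kappa+\frac{2(1-\kappa)}s,\qquad e_2=\frac{5\kappa}4+\frac{3(1-\kappa)}s.$$
*Each of the following holds with probability tending to one.*

*(a) $\sigma_{n,k}\ge n^{-\max(e_1,e_2)-\epsilon}$.*

*(b) If $\kappa\le(s-2)/(4s-2)$, then $\sigma_{n,k}\le n^{-e_1+\epsilon}$.*

*In particular, if $4/(3s+4)\le\kappa\le(s-2)/(4s-2)$, then $\sigma_{n,k}=k^{-2}(k/n)^{2/s}n^{o_P(1)}$.*

The lower bounds do not involve the responses, so they apply to any loss function and any tuning rule. For estimation we need one more condition.

**Assumption 3:** $Y=f_0(X)+\varepsilon$, where, given $X$, the error $\varepsilon$ has mean zero and is sub-Gaussian with a fixed parameter. The constants in (3) are fixed and satisfy $\bar s\ge s$, $\bar m\ge m$ and $B\ge\max(|b_0|,|\gamma_1|,\dots,|\gamma_m|)$.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $\log p=o(n)$. Choose $\lambda\to0$ with $n\lambda^2/\log(np)\to\infty$. Then the support of $\hat w$ equals $S$ with probability tending to one. Moreover, for the budgets in Theorem 1(b) or Theorem 2(b),*
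$$\|\hat f-f_0\|_2=O_P(n^{-1/2}+r_n),$$
*where $r_n$ is the upper bound stated there.*

We can now count the observations needed for the parametric rate. The equation $e_1=1/2$ has the solution $\kappa=(s-4)/(4s-4)$. This value is below $(s-2)/(4s-2)$, and it is at least $4/(3s+4)$ exactly when $s\ge8$. Table 1 lists the consequences. Its lower bounds for $s=6$ and $s=7$ come from Theorem 1(a) and Theorem 2(a), respectively.

| Useful predictors | Observations that must be retained |
|---|---|
| $s=3,4$ | A fixed number suffices. |
| $s=5$ | No fixed number suffices. Any $k\to\infty$ gives the rate $n^{-1/2+o_P(1)}$. |
| $s=6$ | Between $n^{1/49}$ and $n^{1/10}$. |
| $s=7$ | Between $n^{2/23}$ and $n^{1/8}$. |
| $s\ge8$ | $n^{(s-4)/(4s-4)}$. |

Table 1: The data budget for root-$n$ accuracy under the conditions of Theorem 3. Powers of $n$ are given up to a factor $n^{o(1)}$.

## 4 Discussion

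For the product Laplacian kernel, a sparse underlying function need not have an accurate representation by boundedly many observations. With free centers, the $m$ kernels fitted by (3) attain the parametric rate for every fixed $s$. With observed centers and $s\ge6$, the same rate requires polynomially many kernels, however well the variables are selected. This is an argument for letting the centers move when many predictors interact.

Several questions remain. We have not found the exact exponent for $0<\kappa<4/(3s+4)$, which is why two rows of Table 1 contain gaps. Theorem 2(b) is an existence result and gives no efficient algorithm. Our lower bounds apply to the DOSK minimizer, but we have not determined its own rate. Finally, the results are asymptotic and the constants are large, so they do not prescribe a budget at moderate sample sizes.

## Appendix

We write $\mu(g)=\int g\,d\mu$, and "with high probability" means with probability tending to one.

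Both lower bounds rest on one lemma. Fix a small $\eta>0$. In the lower bounds, constants $C$ do not depend on $\eta$, while constants $C'$ may. Let $N=2^L$ with $kn^\eta\le N\le n^3$, and suppose that some $f\in\mathcal F_k$ satisfies
$$\|f-f_0\|_2\le n^{-\eta}k^{-1/2}N^{-3/2}.\tag{4}$$
We will bound $N$ on events that do not depend on $f$.

Fixing the noise predictors only rescales the coefficients of $f$. By Assumption 1, we can fix them so that (4) holds in $L_2([0,1]^s)$, up to a constant. We therefore work in $\mathbb R^s$, with the points $x_0=z_1$ and $x_i=X_{i,S}$, $i\in I$.

A *shape* consists of one or two coordinates, each with a level $\ell\ge0$, where the levels sum to at most $L+1$. Its *cells* are obtained by cutting each of these coordinates into $2^\ell$ equal intervals modulo one. The cuts start from a common shift in $\{0,1/q,\dots,(q-1)/q\}$, where $q\ge2/\eta$ is a fixed odd integer.

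Let $B_i$ be the set of points within $2^{-\ell}/(3q)$ of $x_i$ in each coordinate of the shape. Since $q$ is odd, the cuts of different shifts are distinct multiples of $2^{-\ell}/q$. Hence $B_i$ lies in one cell for all but at most two shifts.

Given numbers $\beta_i\ge0$, call weights $u_i\in[0,\beta_i]$ *admissible* for the shape if $u_j\ge\min(u_i,\beta_j)$ whenever $x_j\in B_i$. The *defect* of an occupied cell $Q$ is
$$\Delta(Q)=\Big(2\max_{x_i\in Q}u_i-\sum_{x_i\in Q}u_i\Big)_+.$$

**Lemma 1.** *Under (4), there are numbers $\beta_i\ge0$ with $\beta_0=1$, and a measure $\omega$ for each shape, with the following properties. For all admissible weights,*
$$\Delta(Q)\le r(Q)+\min\{\max_iu_i,\ \omega(Q)\},$$
*where $r(Q)\ge0$ and the average of $\sum_Qr(Q)$ over the shifts is at most $\eta\sum_iu_i+C'n^{-\eta}$. The total mass of $\omega$ is at most $C\eta$. Also $\omega(Q)\le C'|Q|$, except possibly for cells of a two-coordinate shape in the same row or column as $x_0$.*

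**Proof of Lemma 1:** Let $w$ be the weight vector of $f$, and put $\mathcal L_w=\prod_d(w_d^2-\partial_d^2)$. For $a\ge0$,
$$(w_d^2-\partial_t^2)e^{-a|t-y|}=2a\delta_y+(w_d^2-a^2)e^{-a|t-y|}.\tag{5}$$
Choose $\chi_d\in C_c^\infty(0,1)$ that equals one at $z_{1d}$, vanishes at the other values $z_{jd}$, and has $L_1$ norm at most $\eta$. We also require it to be orthogonal to $1$ and to every $e^{-w_d^*|t-z_{jd}|}$. To obtain it, take a very narrow bump and restore orthogonality by a small combination of fixed test functions supported away from the $z_{jd}$. Put $\chi=\prod_d\chi_d$.

Let $\theta$ be smooth and depend only on the coordinates of the shape. Since $s\ge3$, integrating over another coordinate removes the intercepts. Thus (5) gives
$$c_1^{-1}\int(f-f_0)\mathcal L_w(\chi\theta)\,dx=\sum_i\pm\beta_i\theta(x_i)+\tilde\omega(\theta),\tag{6}$$
where $c_1=|\gamma_1|\prod_d2w_d^*$, $\beta_0=1$, and $\beta_i=c_1^{-1}|\alpha_i\chi(x_i)|\prod_d2w_d$ for $i\in I$. For a shape with one coordinate $d$, the measure $\omega=|\tilde\omega|$ has density at most $C|\chi_d|$. For two coordinates $d,d'$, it is at most
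$$C\big(\delta_{z_{1d}}\otimes|\chi_{d'}|+|\chi_d|\otimes\delta_{z_{1d'}}+|\chi_d|\otimes|\chi_{d'}|\big).$$
This proves the statements about $\omega$.

Let $x_i$ have the largest weight in $Q$, so that $\Delta(Q)\le u_i$. If $B_i\not\subset Q$, put $r(Q)=u_i$. These terms sum to at most $\eta\sum_iu_i$ on average over the shifts.

If $B_i\subset Q$, then
$$\Delta(Q)\le\Big(\beta_i-\sum_{j\ne i,\ x_j\in B_i}\beta_j\Big)_+.$$
Indeed, either some such $u_j$ equals $u_i$ and the defect is zero, or admissibility forces all of them to equal $\beta_j$. Let $0\le\theta_i\le1$ be a standard bump supported in $B_i$, with $\theta_i(x_i)=1$. Let $r(Q)$ be the absolute value of the left side of (6) at $\theta_i$. Then $\Delta(Q)\le r(Q)+\omega(Q)$. The functions $\mathcal L_w(\chi\theta_i)$ have disjoint supports and $L_2$ norms at most $C'N^{3/2}$. By the Cauchy–Schwarz inequality and (4), these terms $r(Q)$ sum to at most $C'n^{-\eta}$. $\square$

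**Proof of Theorem 1(a):** We use the shapes with level $\ell$ in coordinate $1$ and level $L+1-\ell$ in coordinate $d$, for $1\le\ell\le L$ and $2\le d\le s$. Join $x_i$ and $x_j$ if $x_j\in B_i$ for one of these shapes. Let $u_i$ be the maximum, over paths from $x_0$ to $x_i$, of the smallest $\beta$ on the path, and let $u_i=0$ if there is no path.

These weights are admissible, and $U=\sum_iu_i$ lies in $[1,k+1]$. For $0\le\tau<1$, the set $A_\tau=\{x_i:u_i>\tau\}$ is connected and contains $x_0$.

Fix $\tau$ and a shift. Let $n_d(\ell)$ count the intervals of level $\ell$ in coordinate $d$ that $A_\tau$ occupies. Let $n_{1d}(\ell)$ count the occupied cells of the corresponding shape. For fixed $\ell$, form a graph whose vertices are the occupied intervals of level $\ell$ in coordinate $1$ and of level $L+1-\ell$ in the other coordinates. Its edges are the occupied cells, so each point defines a star.

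Suppose two points share a cell of one of our shapes, with levels $(\ell',L+1-\ell')$. Their stars then share a vertex, in coordinate $1$ if $\ell'\ge\ell$ and in the other coordinate if $\ell'<\ell$. Applying this to a spanning tree of $A_\tau$, we see that the graph has at most $1+\eta|A_\tau|$ components on average over the shifts. Hence, on average,
$$n_1(\ell)+\sum_{d\ge2}n_d(L+1-\ell)\le\sum_{d\ge2}n_{1d}(\ell)+1+\eta|A_\tau|.$$
By Lemma 1, for large $n$ and again on average,
$$\int_0^1n_{1d}(\ell)\,d\tau=\sum_Q\max_{x_i\in Q}u_i\le U/2+C\eta U.$$
Define $G(A_\tau)=\sum_d\sum_{\ell=1}^L\{|A_\tau|-n_d(\ell)\}$. Since $\int_0^1|A_\tau|\,d\tau=U$, some shift satisfies
$$\int_0^1G(A_\tau)\,d\tau\ge L\{(s+1)U/2-1-C\eta U\}.\tag{7}$$

We now bound $G$ from above. Let $A$ consist of $x_0$ followed by $j\le k$ specified observations. Let $\ell_{id}$ be the largest level, at most $L$, at which the $i$th of them shares an interval in coordinate $d$ with an earlier point. Then $G(A)=\sum_{i,d}\ell_{id}$. Given the earlier points, Assumption 1 bounds the expectation of $\prod_d2^{\ell_{id}}$ by $C(1+kL)^s$. Markov's inequality and a union bound show that, with high probability, all such sets and shifts satisfy
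$$G(A)\le(|A|-1)\log_2\{nk^s(\log n)^{s+1}\}.$$
Integrating over $\tau$, and using (7) and $1\le U\le k+1$, we obtain
$$(1-C\eta)L\le q_k\log_2\{nk^s(\log n)^{s+1}\},\qquad q_k=\frac{2k}{(s+1)k+s-1}.$$
We may assume that $\epsilon$ is small. Take $N\asymp(nk^s)^{q_k}n^{\epsilon/3}$, which is allowed because $1/s\le q_k\le2/(s+1)$. For small $\eta$ the last display fails, so (4) is impossible. The claim follows from $3sq_k/2\le3$. $\blacksquare$

**Proof of Theorem 1(b):** Constants may depend on $\eta$. Algorithm 1 makes boundedly many searches, so each can use two fresh batches of size proportional to $n$. For small $\eta$ all displacements are $o(1)$, and all points stay in the interior of the cube.

Step 2 succeeds with high probability, because $n\rho^s\to\infty$ there. For Step 3, put $\rho'=\rho/D$ and $H=v/(D^2\rho)$, so that $H/\rho'\ge D^3$. Place $J\asymp(H/\rho')^{s-1}$ disjoint cubes of side $\rho'$ within distance $H$ of $u$. Put $\xi=n\rho'^s$. Since $\rho>v$,
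$$J\xi^2\asymp n^2\rho'^2(H\rho')^{s-1}\ge n^2(v/D^3)^{s+1}=D^{s+1}\to\infty.$$
It follows that $J\xi\to\infty$ as well. Call a cube occupied if the first batch has a point with $X_{-d}$ in it and $|X_d-a|\le\rho'$. The occupancy indicators are negatively correlated. By Chebyshev's inequality, at least $cJ\min(1,\xi)$ cubes are occupied with high probability. The number of points $X'$ in the second batch that complete (2) is then binomial, with mean at least $cJ\min(\xi,\xi^2)\to\infty$. Thus all searches succeed with high probability.

In Step 4, the measure $\pi_t-D^{-1}\pi_{Dt}$ is, up to sign, the second derivative of a tent function of height at most $|t|$ and width $D|t|$. By (5), its convolution with a univariate Laplacian kernel has $L_2$ norm $O(D^{1/2}|t|^{3/2})$. These norms multiply over the coordinates. Hence each subtracted product contributes an error $O(Dv^{3/2})$.

What remains of each dipole or quadrupole has at most nine atoms and total variation $O(1/D)$. After $\lceil1/\eta\rceil$ rounds, $\mu$ therefore has total variation $O(1/n)$. Consequently,
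$$\|K(\delta_z-\nu)\|_2=O(Dv^{3/2}+n^{-1})=O(n^{7\eta-3/(s+1)}).$$
Take $\eta<\epsilon/7$ and sum over the centers. $\blacksquare$

**Proof of Theorem 2(a):** Assume (4). First, we make the weights comparable. Put $W(t)=\sum_i\min(\beta_i,t)$, and let $R$ be a large constant. Let $r\ge0$ be the first integer with $W(R^{-r-1})\le\eta W(R^{-r})$, and put $t=R^{-r}$. Then $\eta^r\le W(t)\le(n+1)R^{-r}$. If $R$ is large enough in terms of $\eta$, this implies $W(t)\ge n^{-\eta/2}$.

The weights $u_i=\min(\beta_i,t)$ are admissible for every shape. Delete the points with $u_i<t/R$. Their total weight is at most $\eta W(t)$, so the total defect of a shape grows by at most this amount. Let the remaining set $A$ have $j$ points and total weight $U$. Then
$$U\ge(1-\eta)n^{-\eta/2},\qquad jt\le RU.$$

Let $M$ be the largest power of two not exceeding $\max\{1,\min(\sqrt N,jn^{-\eta})\}$. Number the coordinates cyclically. For each $d$ we use two shapes: the $N$ *fine* intervals in coordinate $d$, and the $M\times M$ *coarse* cells in coordinates $d,d+1$.

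For a fine shape, the terms of Lemma 1 involving $\omega$ sum to at most $C'j/N=o(U)$. For a coarse shape they sum to at most $2Mt+C'j/M^2$, which is $o(U)$ if $j\ge n^{3\eta}$. Hence there is a shift at which every fine shape has total defect at most $C\eta U$, and so does every coarse shape if $j\ge n^{3\eta}$.

Next, we bound the number of coincidences that the sample can contain. Let $a_d(x)$ count the points of $A$ in the same coarse interval as $x$ in coordinate $d$. Put
$$g_d=\log_+\frac N{Ma_d},\qquad g_d'=\log_+\frac j{a_da_{d+1}}.$$
List a subset $A'\subset A$ in the order of the indices. Let $\phi_d(x)$ indicate that $x$ shares its fine interval in coordinate $d$ with an earlier point. Let $\phi'_d(x)$ indicate the same for its coarse cell. Define
$$P_d=\frac{Ma_d}j\,\frac{Ma_{d+1}}j\exp(\phi_dg_d+\phi_{d+1}g_{d+1}+\phi'_dg'_d),\qquad P=\prod_dP_d^{1/2}.$$

Regard the counts $a_d$ as prescribed, and set $P=0$ where a count is zero or the earlier points exceed the counts. Given the earlier points, $\exp(\phi_dg_d)$ has average at most $2$ on each coarse interval. Also, the sum of $a_da_{d+1}j^{-2}\exp(\phi_d'g_d')$ over the coarse cells is at most $2$. Thus $\int P_d\le8$. Each coordinate occurs in exactly two factors, so the generalized Hölder inequality (Finner, 1992) gives $\int P\le\prod_d(\int P_d)^{1/2}\le8^{s/2}$.

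For $j'$ specified observations, the product of their values of $P$ therefore has expectation at most $C^{j'}$. There are at most $4^{sj}$ choices of the counts, and $\sum_{j'}\binom n{j'}(j/n)^{j'}\le e^j$. If $x_0\in A'$, it comes first and contributes a factor of at most $M^s\le e^{sj}$. Markov's inequality and a union bound show that, with high probability, all $A$, $A'$ and shifts satisfy
$$\sum_{x\in A'}\log P(x)\le|A'|\log(n/j)+C'j+\log\log n.\tag{8}$$

Finally, apply (8) to $A'=\{x_i\in A:u_i>\tau\}$ and integrate over $0<\tau<t$. The right side becomes $U\log(n/j)+o(U\log n)$. On the left side, each function $g=g_d$ or $g'_d$ is constant on the cells of its shape. The corresponding terms $\phi g$ integrate to
$$\sum_Qg(Q)\Big(\sum_{x_i\in Q}u_i-\max_{x_i\in Q}u_i\Big)\ge\frac12\sum_{x_i\in A}u_ig(x_i)-C\eta U\log n.$$
This follows from the defect bounds, except for a coarse shape with $j<n^{3\eta}$. In that case it holds because $g'_d\le3\eta\log n$. The counts now cancel, since
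$$\sum_d\Big\{\log\frac{Ma_d}j+\frac12\log\frac N{Ma_d}+\frac14\log\frac j{a_da_{d+1}}\Big\}=\frac s2\log\frac{NM}{j^{3/2}}.$$
Writing $N=n^\zeta$ and $j=n^{\kappa'}$, we conclude that
$$\frac s2\Big\{\zeta+\min(\zeta/2,\kappa')-\frac{3\kappa'}2\Big\}+\kappa'\le1+C\eta.$$
For $s\ge4$ the left side is nonincreasing in $\kappa'$, and $\kappa'\le\kappa+o(1)$. Hence
$$\zeta\le\max\Big\{\kappa+\frac{4(1-\kappa)}{3s},\ \frac\kappa2+\frac{2(1-\kappa)}s\Big\}+C\eta.$$
At this maximum, $\kappa/2+3\zeta/2=\max(e_1,e_2)$. Choosing $\zeta$ slightly larger and $\eta$ small rules out (4). $\blacksquare$

**Proof of Theorem 2(b):** It suffices to treat one center $z$, which we move to the origin. We construct an accurate random measure on artificial points, and then show that the sample contains a copy of one of its realizations.

In the construction, put
$$k=n^\kappa,\qquad h=(k/n)^{2/(3s)},\qquad v=h^2/k,\qquad \sigma^2=v^3/k=n^{-2e_1}.$$
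The condition on $\kappa$ says that $k^2h^{s-2}\le1$. Fix a large integer $T$, and put $D=\lceil k^{1/(3T)}\rceil$, $H=Dh$ and $N=\lceil Dh/v\rceil$. The symbol $\lesssim$ hides constants and powers of $\log n$ that may depend on $T$. Exponents in $D^{O(1)}$ do not depend on $T$.

Say that a random finite set has *intensity at most* $\Lambda$ if, for all disjoint Borel sets $C_1,\dots,C_t$, it meets each of them with probability at most $\prod_i\Lambda|C_i|$. If sets are generated successively with conditional intensities at most $\Lambda_1,\Lambda_2,\dots$, their union has intensity at most $\sum_i\Lambda_i$. This follows by assigning each $C_i$ to a stage.

Take a compactly supported Lipschitz orthonormal scaling function $\varphi$ and wavelet $\psi$, with at least two vanishing moments (Daubechies, 1992). Level $0$ consists of the functions $\varphi(x/H-i)$, and level $l\ge1$ of the functions $\psi(2^{l-1}x/H-i)$. Denote their $s$-fold products by $\Psi_R$. The *type* of $R$ is its vector of levels, and we put $V=\prod_{d:l_d\ge1}2^{-l_d}H$. The *energy* of a measure $\mu$ on a set of indices is $\sum_R\mu(\Psi_R)^2$.

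All measures below are supported within $O(H)$ of the origin. For such measures,
$$\|K\mu\|_2\le C\sum_{\text{types}}V^{3/2}\,(\text{energy of }\mu\text{ on the type})^{1/2}.\tag{9}$$
To see this, let $g$ be the convolution of the kernel with a function of unit $L_2$ norm. Its derivatives of order at most two in each variable are bounded in $L_2$. On one type, its relevant coefficients $\langle g,\Psi_R\rangle/\|\Psi_R\|^2$ have $\ell_2$ norm $O(V^{3/2})$. This follows from Taylor's formula in the wavelet coordinates, and from the Sobolev embedding in the others, where only boundedly many translates are relevant. Expanding $\mu(g)$ proves (9).

The main device is the following lemma.

**Lemma 2.** *Divide each side of a cube of side $h$ into $N$ equal subintervals. Let $\omega$ be a signed measure on side $d$, with total mass zero and at most $M$ atoms, where $k\le M\le kD^6$. Let $a^2$ be the sum of its squared masses. Let $\bar\omega$ spread each atom uniformly over its subinterval. There is a random measure $\nu$ on the cube, with $\lesssim M$ atoms, such that:*

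*(i) $E\nu$ is the product of $\bar\omega$ and uniform distributions on the other sides, up to total variation $n^{-10}a$;*

*(ii) the expected energy of $\nu-E\nu$ is $\lesssim a^2$ on every type, and $\lesssim a^2/D^2$ on types with one wavelet factor and $V\ge v$;*

*(iii) the atoms have intensity at most $nD^{O(1)}$.*

**Proof of Lemma 2:** For large $T$ we have $M\le N$. Write $\omega$ as a sum of at most $M$ terms $c_i(\delta_{y_i}-\delta_{y_i'})$, with $c_i>0$ and $\sum_ic_i\le a\sqrt M$. Separate each $c_i\sqrt M/a$ into its integer part and $O(\log n)$ binary digits. Up to the error in (i), it then suffices to treat $O(\log n)$ measures of the form
$$\tau\sum_{i=1}^M(\delta_{y_i}-\delta_{y_i'}),\qquad \tau\le a/\sqrt M,$$
where repeated terms and terms with $y_i=y_i'$ are allowed.

Fix a finite $s$-regular bipartite graph of girth greater than $T$ (Erdős and Sachs, 1963). Color its edges properly by the $s$ coordinates, and mark one edge $u_0u_1$ of color $d$. Make $M$ copies of each vertex.

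For every unmarked edge, draw $M$ distinct subintervals uniformly from the side given by its color. Assign them to the copies of each endpoint in independent random orders. For the marked edge, give the $i$th copies of $u_0$ and $u_1$ the subintervals containing $y_i$ and $y_i'$. Place each copy uniformly in the product of its $s$ subintervals. Give it mass $\tau$ on the side of $u_0$, and $-\tau$ on the other side.

The two sides have equal size, and all copies other than those of $u_0,u_1$ are uniform on the cube. This proves (i).

For (ii), two draws without replacement from $N$ labels have maximal correlation $1/(N-1)$, and this bound is preserved under independent products. Hence the variance of a sum over the copies of one vertex is at most three times the sum of the variances. The same holds for the $M$ pairs of copies that share a subinterval along one unmarked edge. Since $\sum_R\Psi_R^2$ is bounded on each type, the first bound follows.

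For the second bound, group the copies into pairs along the edges whose color is the wavelet coordinate. The points $Y,Y'$ of a pair differ by at most $v/D$ in that coordinate, and by at most $H/D$ in the others. Thus $\sum_R\{\Psi_R(Y)-\Psi_R(Y')\}^2=O(D^{-2})$. The same estimate bounds the variances for copies left unpaired by the marked edge, because their subintervals are fixed.

For (iii), consider the joint density of $t$ specified copies, of which $t_u$ belong to vertex $u$. Along an unmarked edge $uu'$, suppose that $r\le\min(t_u,t_{u'})$ of the required subintervals are common to both endpoints. The probability of receiving the required subintervals is at most
$$(e/N)^{t_u+t_{u'}-r}(e/M)^r\le e^{t_u+t_{u'}}(MN)^{-(t_u+t_{u'})/2}(M/N)^{|t_u-t_{u'}|/2}.$$
Any set of at most $T$ vertices induces a forest. It therefore has at least $s-1$ outgoing unmarked edges for each of $u_0,u_1$ that it contains. At most $t/T$ of the sets $\{u:t_u\ge i\}$, $i\ge1$, have more than $T$ vertices. With $t^*=t_{u_0}+t_{u_1}$, this gives
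$$\sum_{uu'\text{ unmarked}}|t_u-t_{u'}|\ge(s-1)(t^*-2t/T).$$
Multiply over the edges, and sum over the at most $(CM)^t$ ordered choices of copies. The sum of the joint densities is at most
$$\Big\{CM(N/h)^s(MN)^{-s/2}(N/M)^{(s-1)/T}\Big\}^t\,\Big\{MN(M/N)^{s-1}\Big\}^{t^*/2}.$$
The first brace is at most $kh^{-3s/2}D^{O(1)}=nD^{O(1)}$. The second is at most $k^2h^{s-2}D^{O(1)}\le D^{O(1)}$. $\square$

We now start from the residual $\mu=\delta_0$ and subtract random measures by two kinds of steps.

*The sampling step.* Given a set $\mathcal R$ of indices, draw $D^3$ uniform points $Y$ from the supporting box $C_R$ of each $\Psi_R$, $R\in\mathcal R$. Give each point the mass
$$\mu(\Psi_R)\Psi_R(Y)|C_R|/(D^3\|\Psi_R\|^2).$$
By orthogonality, subtracting this measure removes the coefficients in $\mathcal R$ and adds centered noise. On every type, the expected energy of the noise is at most $CD^{-3}$ times the energy removed. We only use indices with $V\ge\sigma^{2/3}\ge v/k$. The sum of the sampling densities, and hence the intensity, is then
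$$\lesssim D^3k/(vh^{s-1})=nD^3(k^2h^{s-2})^{1/2}\le nD^3.$$

*The matching step.* Divide each axis into grid intervals of length $h$. Let $\mathcal A$ consist of the indices with $V\ge v$ that have exactly one wavelet factor, supported in one grid interval. Let $\mathcal B$ contain the other relevant indices with $V\ge v$. Then $|\mathcal B|\lesssim H^2/v+D\lesssim kD^2$.

Suppose $\mu$ has $\lesssim kD^5$ atoms and energy $a^2$ on $\{V\ge v\}$. We construct a measure $\nu$ with $\lesssim kD^5$ atoms and intensity at most $nD^{O(1)}$, such that
$$E(\text{energy of }\mu-\nu\text{ on }\mathcal A)\lesssim a^2/D^2,\qquad E(\text{energy of }\nu\text{ on any type})\lesssim D^2a^2.\tag{10}$$

By finite-dimensional linear algebra, there is a finitely supported measure $\vartheta$ on the support of $\varphi$ with $\vartheta\{\varphi(\cdot-i)\}=1_{\{i=0\}}$ for all integers $i$. Its total mass is one, because the translates of $\varphi$ sum to one.

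Fix a coordinate $d$, and one of the boundedly many relevant products $\Phi$ of level $0$ functions in the other coordinates. Let $\mu'$ be the $d$th marginal of $\Phi\mu$. Choose $l$ with $\varrho=2^{-l}H\in[v,2v)$, and put
$$b_i=\mu'\{\varphi(\cdot/\varrho-i)\},\qquad \omega_1=\sum_ib_i\vartheta_i,$$
where $\vartheta_i$ is the image of $\vartheta$ under $x\mapsto\varrho(x+i)$. Then $\omega_1$ has $\lesssim kD^5$ atoms, and it has the same coefficients as $\mu'$ at levels $0,\dots,l$. Parseval's identity gives $\sum_ib_i^2\le Ca^2$.

For any interval $J$, we have $|\omega_1(J)|\lesssim a$. Indeed, up to $O(\max_i|b_i|)$, this mass is the integral over $J$ of the projection of $\mu'$ on levels $0,\dots,l$. At each level, only boundedly many functions contribute to that integral. On each of the $O(D)$ relevant grid intervals $J$, spread the mass $\omega_1(J)$ equally over $\lceil k\rceil$ equispaced points. Call the result $\omega_2$. Then $\omega=\omega_1-\omega_2$ has mass zero on each grid interval, and its squared masses sum to $\lesssim a^2$.

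Let $\Theta$ be the product of the copies of $\vartheta$ at scale $H$ that are dual to the factors of $\Phi$. For each atom $y$ of $\Theta$ and each $J$, apply Lemma 2 independently to $\Theta(\{y\})\,\omega|_J$. Use the cube formed by $J$ and the grid intervals containing $y$. Let $\nu$ be the sum over $y$, $J$, $\Phi$ and $d$.

The number of atoms and the intensity are as claimed, and Lemma 2(ii) bounds the contribution of $\nu-E\nu$ to (10). Up to the negligible error in Lemma 2(i), $E\nu$ is the sum of the measures $\bar\omega\otimes\bar\Theta$, where $\bar\Theta$ spreads each atom of $\Theta$ over its grid cube. Its contribution is bounded by the following three facts.

- Passing from $\omega_1$ to $\bar\omega_1$ moves mass by at most $v/D$. A basis function of width $x\ge v$ has Lipschitz constant $O(1/x)$ and meets $O(x/v)$ of the $\vartheta_i$. By the Cauchy–Schwarz inequality, $\bar\omega_1-\omega_1$ has energy $O(a^2/D^2)$ at each level up to $l$. At finer levels, $\bar\omega_1$ has energy $O(\sum_ib_i^2)$.
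- The measure $\bar\omega_2$ has total variation $\lesssim Da$. For a wavelet inside one grid interval, its coefficient is a Riemann sum for a zero integral, and is $\lesssim a/k$. At most $O(Dk)$ of these are nonzero at each level up to $l$. Their energy is thus $\lesssim Da^2/k\le a^2/D^2$.
- The measure $\bar\Theta$ has bounded total variation, and it annihilates any product containing a wavelet inside one grid interval. For products $\Phi'$ of level $0$ functions, $\bar\Theta(\Phi')=1_{\{\Phi'=\Phi\}}+O(1/D)$.

This proves (10).

*The iteration.* Put $v_t=(\sigma^2k^{t/T})^{1/3}$, so that $v_T=v$. For $t=0,\dots,T-1$, apply the sampling step to all nonzero coefficients with $V\ge v_t$. By induction, the $t$th step adds $\lesssim D^{3(t+1)}$ atoms, and its noise has expected energy $\lesssim D^{-3(t+1)}$ on each type.

Call $\delta_0$ the noise of generation $0$, and the noise of step $t$ that of generation $t+1$. The part of generation $t$ with $V<v_t$ is never treated. Its expected contribution to (9) is $\lesssim v_t^{3/2}D^{-3t/2}\le\sigma$. After these $T$ steps, the residual has $\lesssim k$ atoms and expected energy $\lesssim1/k$ on $\{V\ge v\}$.

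Next, alternate a matching step with a sampling step on $\mathcal B$. By (10), each cycle multiplies the expected energy on $\{V\ge v\}$ by a factor $\lesssim1/D$. It adds $\lesssim Dv^{3/2}k^{-1/2}=D\sigma$ to the expected contribution of $\{V<v\}$ in (9). After boundedly many cycles, the expected energy on $\{V\ge v\}$ is at most $\sigma^2$. The number of atoms remains $\lesssim kD^5$ throughout.

Let $\nu$ now denote the total measure subtracted. It has at most $kD^6$ atoms, with intensity at most $\Lambda=nD^{O(1)}$. Its squared masses have expected sum $\lesssim1$. By Markov's inequality, with probability at least $1/2$ we have $\|K(\delta_0-\nu)\|_2\le D^2\sigma$, and $\nu$ has total variation at most $n$. Condition on this event, which at most doubles the intensity.

*Transfer to the sample.* We use the following form of the main theorem of Frankston et al. (2021). Let $Z$ be a random subset of a finite set $\mathcal X$, with $|Z|\le\ell$ and $\mathrm{pr}(Z\supset F)\le\xi^{|F|}$ for every $F\subset\mathcal X$. For an absolute constant $C$, a uniformly random subset of size $\lceil C\xi|\mathcal X|\log\ell\rceil$ contains a possible value of $Z$, with probability tending to one as $\ell\to\infty$.

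Let $\mathcal X$ be the partition of the unit cube into cubes of side $n^{-10}$, and let $Z$ be the set of cubes containing atoms of $\nu$. We may take $\xi=2\Lambda/|\mathcal X|$ and $\ell=n$. By Assumption 1, the design distribution is a mixture with a uniform component of fixed positive weight. Hence a sample of size $nD^{O(1)}$ meets every cube of some realization of $Z$, with high probability. Moving the atoms to these observations changes $K\nu$ by $O(n^{-9})$.

Finally, run the construction with $\lfloor n^{1-\eta}\rfloor$ in place of $n$, taking $\eta$ small and then $T$ large. It needs a sample of size less than $n$, retains fewer than $\lfloor n^\kappa\rfloor/m$ observations, and has error $o(n^{-e_1+\epsilon})$. $\blacksquare$

**Proof of Theorem 3:** We first check identifiability. Suppose that a sum of $l$ kernels with weights $w$, plus an intercept, equals $f_0$ on $[0,1]^s$. Apply $\mathcal L_w$ on the open cube. By (5), this sum gives only atoms and a constant. On the other hand, $\mathcal L_wf_0$ has a component $(w_d^2-w_d^{*2})\Gamma_d$ on the lines through the centers parallel to axis $d$. Here $\Gamma_d\ne0$, since exponentials with distinct kinks are linearly independent. Thus $w=w^*_S$. Comparing atoms gives $l\ge m$, and identifies all parameters up to order when $l=m$.

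The functions allowed in (3) are uniformly bounded. They have an $n^{-1}$-net in the supremum norm whose log-cardinality is $O\{\log(np)\}$. A sub-Gaussian bound and a union bound show that the empirical excess loss differs from $\|f-f_0\|_2^2$ by $O_P[\{\log(np)/n\}^{1/2}]=o_P(\lambda)$, uniformly. Comparing the minimizer, which has $\hat l$ terms, with $f_0$ gives
$$\|\tilde f-f_0\|_2^2+\lambda(\|\hat w\|_0+\hat l-s-m)\le o_P(\lambda).$$
Hence $\tilde f$ is consistent, and $\|\hat w\|_0+\hat l\le s+m$ with high probability.

By Assumption 1, some section of $\tilde f$ at fixed noise predictors converges to $f_0$ in $L_2([0,1]^s)$. These sections lie in a fixed compact parametric family. Identifiability gives $\hat w_S\to w_S^*$ in probability, and $\hat l\ge m$ with high probability. Therefore the support of $\hat w$ is $S$ and $\hat l=m$, with high probability.

On this event, $\tilde f$ is a consistent least squares estimator in a fixed parametric model. The model is Lipschitz in its parameters and differentiable in $L_2$. The operator $\mathcal L_{w^*}$ maps the derivatives with respect to $b$, $\gamma_j$ and $z_{jd}$ to nonzero multiples of $1$, $\delta_{z_j}$ and $\partial_d\delta_{z_j}$. It maps the derivative with respect to $w_d$ to a nonzero multiple of $\Gamma_d$ plus atoms. These distributions are linearly independent, so the risk has a nonsingular quadratic expansion. A consistent M-estimator with such an expansion and a square integrable Lipschitz envelope converges at rate $n^{-1/2}$ (van der Vaart, 1998, Corollary 5.53). Thus $\|\tilde f-f_0\|_2=O_P(n^{-1/2})$.

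The proofs of Theorems 1(b) and 2(b) are uniform over centers in a compact subset of $(0,1)^s$ and weights near $w_S^*$. They apply equally to half of the sample. Conditioning on the first half, we obtain $\|\hat f-\tilde f\|_2=O_P(r_n)$. $\blacksquare$
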